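# Reading Attention off the MLP: The Exact Trade-off between Attention Sparsity and Weight Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

The JoMA framework (Tian et al., 2024) uses attention entropy and the stable rank of the lower MLP matrix as two measurements of one phenomenon. We ask which combinations of attention pattern and MLP spectrum training can produce, and determine them in the long-time limit of cross-entropy gradient flow. Once the data are fitted, the weights of a ReLU MLP of any depth, trained jointly with softmax attention, converge in direction. The loss-weighted mean attention becomes an explicit quadratic function of that direction, and the function does not depend on the data. Without the residual connection, the attainable attention patterns are exactly those majorized by the MLP spectrum. With it, in JoMA's single-query setting, the stable rank times the largest mean attention is at most $(1+\sqrt2)/2$, and this constant is optimal. Entropy-based rank behaves differently: one-hot attention on $M$ tokens allows it to reach order $M^{3-2\sqrt2}$, and no more. With the residual connection and two or more queries, no relation survives.

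## 1 Introduction

Tian et al. (2024) study a Transformer block by expressing its attention logits through the lower MLP matrix $W$. They predict that attention first sharpens and then spreads, and argue that the rank of $W$ should fall and recover with it. For OPT and Pythia, much of their evidence about attention is in fact a measurement of the stable rank of $W$.

These quantities are of different kinds. Attention is a distribution over tokens, whereas the spectrum of $W$ ignores the token basis. This raises a question:

> *Which pairs of attention pattern and MLP spectrum can training produce?*

JoMA's invariants do not settle this for softmax attention, where they require a constant mean attention and a decorrelation condition. We remove both conditions, together with the assumption of stationary backpropagated gradients. We assume instead that training fits the data, and study what happens afterwards.

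For exp attention, JoMA shows that the *logits* are quadratic in the weights. For softmax attention, we show that the logits grow at most logarithmically and that the *probabilities* become quadratic. If $v_l$ and $\xi$ are the columns of $W$ for token $l$ and for the query, then

$$\text{mean attention on token } l\ \approx\ \frac{\langle v_l,\ v_l+\xi\rangle}{\|W\|_F^2}.$$

We then prove that this is the only constraint on the limit, beyond one linear conservation law. The question becomes one of matrix analysis and has sharp answers. Sparse attention forces low stable rank, but low rank does not force sparse attention. The measure of rank also matters: among Rényi ranks of order $\alpha\ge1$, the residual connection preserves a linear bound exactly when $\alpha\ge2$.

### 1.1 Related Work

**Attention sparsity and rank.** Besides JoMA, the closest work is Varre et al. (2026). For one logistic term applied to a value matrix times a softmax vector, they prove that attention becomes one-hot and the matrix nearly rank one. This is one corner of the region in Theorem 4. Chen et al. (2026) explain cycles of focusing and dilution on Markov data by linearizing near low-rank critical points. Zhai et al. (2023) bound attention entropy using the spectral norm of the query–key matrix. Their bound is a property of the forward pass. Ours concern the matrix after attention and arise only through training.

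**Implicit bias.** For homogeneous networks, Lyu & Li (2020) prove that a smoothed normalized margin increases, and Ji & Telgarsky (2020) prove directional convergence. Kunin et al. (2023) allow parameters of degree zero, such as attention logits, but assume that the normalized parameters converge. Cai et al. (2025) prove directional convergence for near-homogeneous networks and leave softmax attention open. Theorem 2 proves it for JoMA's softmax block under a ReLU MLP of any depth. We use the margin of Lyu & Li and, like Ji & Telgarsky, the o-minimal method of Kurdyka (1998). The added ingredient is a maximum principle for the logits.

**Symmetry and balance.** Deriving identities from rescalings is standard (Du et al., 2018), and Marcotte et al. (2025) classify the conservation laws of an attention layer. Our rescaling changes the loss, and the resulting law is one that training approaches rather than conserves.

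## 2 Problem Setting

There are $M\ge2$ contextual tokens and $Q$ query tokens. Sample $i\le n$ has a nonzero frequency vector $x_i\in\mathbb R^M_{\ge0}$, a query $q_i$, and a label $y_i$ among $Y\ge2$ classes. The model is

$$b_i=\frac{e^{z_{q_i}}\circ x_i}{\langle e^{z_{q_i}},x_i\rangle},\qquad h_i=\sum_l b_{il}v_l+\xi_{q_i},\qquad o_i=A_J\phi(\cdots A_1\phi(h_i)),\tag{1}$$

where $\phi$ is ReLU or the identity.

**Model weights.** As in JoMA, embeddings are orthonormal and the logits $Z=[z_{ml}]$ are free parameters. The vectors $v_l$ and $\xi_m$ are the images of the embeddings under the lower MLP layer, and they form the columns of $W$. Both $W$ and $Z$ are trained. Each $A_j$ is either trained or frozen. Let $\theta$ collect the $D\ge1$ trained matrices among $W,A_1,\dots,A_J$, and put $\rho=\|\theta\|$. Matrix norms are Frobenius norms unless marked.

**Residual connections.** We distinguish three cases.

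- *Plain:* there is no residual connection, and $Q$ is arbitrary. Here $\xi=0$ and $W=[v_1,\dots,v_M]$.
- *Residual:* there is one query, and $W=[v_1,\dots,v_M,\xi]$. JoMA's dynamics are derived in this case.
- *Multi-query:* $Q\ge2$ and $W=[v_1,\dots,v_M,\xi_1,\dots,\xi_Q]$.

Call $W$ *admissible* if $\|W\|=1$ and, in the last two cases, $\sum_lv_l=\sum_m\xi_m$.

**Training dynamics.** Let $\ell_i$ be the cross-entropy of $o_i$, and let $L=\sum_i\ell_i$. A *run* is a locally absolutely continuous solution on $[0,\infty)$ of $\dot\Theta\in-\partial L(\Theta)$. Here $\Theta$ lists all trained parameters and $\partial$ is the Clarke subdifferential.

**Assumption 1 (Fitting).** $L(t_0)<\log2$ at some time $t_0$.

This is the usual separation condition of Lyu & Li (2020). We call such a run *fitting*.

**Mean attention.** We weight each sample by its share of the loss:

$$\bar b(t)=\sum_i\frac{\ell_i(t)}{L(t)}\,b_i(t).$$

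**The clock.** On a fitting run, $\tau=\log\rho$ increases to infinity after $t_0$ (Lemma 3). A quantity converges *essentially* if it converges as $\tau\to\infty$ outside a set of finite measure in $\tau$. Such a limit is unique, and it equals the ordinary limit when that exists.

## 3 Mean Attention as a Function of the MLP Weights

In the plain and residual cases, define

$$\pi_l(W)=\frac{\langle v_l,\ v_l+\xi\rangle}{\|W\|^2}.\tag{2}$$

**Theorem 1 (Attention from weights).** *In the plain and residual cases, every fitting run satisfies*

$$\int_{t_0}^{\infty}\big\|\bar b(t)-\pi(W(t))\big\|^2\,d\log\rho(t)<\infty .$$

*In particular, $\bar b-\pi(W)\to0$ essentially. This remains true if the $x_i$ are locally Lipschitz functions of further jointly trained parameters, provided they are definable in the real exponential field.*

**Remarks.** The last sentence covers a block on top of a trained stack of linear, ReLU and softmax layers. It also allows a query–key score to be added to $z_{ml}$, since its exponential can be absorbed into $x_{il}$.

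Under its hypotheses, JoMA's softmax invariant reads $z_l=\frac12\big(\|v_l\|^2-\bar b_l\sum_j\|v_j\|^2\big)+c_l$, with an unweighted mean. Discarding $z_l$ and $c_l$ suggests the plain case of (2). The term $\langle v_l,\xi\rangle$ does not appear there, and it causes the new behavior in Section 4.

**Theorem 2 (Directional convergence).** *Let the $x_i$ be fixed. In all three cases, every fitting run has $\|Z\|=O(\log\rho)$, and the curve $\theta/\rho$ has finite length after $t_0$. Moreover, $W/\|W\|$ converges to an admissible matrix $W_\infty$.*

From now on the $x_i$ are fixed. In the plain and residual cases, Theorems 1 and 2 show that $\bar b$ converges essentially to $\pi(W_\infty)$.

### 3.1 No further constraint

Since $\bar b$ is nonnegative, so is $\pi(W_\infty)$. Every admissible matrix with this property occurs, up to an isometry of the hidden space and an arbitrarily small error.

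**Theorem 3 (Realization).** *In the plain or residual case, let $W^0$ be admissible with $\pi(W^0)\ge0$, and let $\varepsilon>0$. There are $M+1$ samples and a network with one hidden layer of width $M$ and a frozen readout, with the following properties. A nonempty open set of initializations gives fitting runs, and every fitting run satisfies*

$$\|W_\infty^\top W_\infty-W^{0\top}W^0\|\le\varepsilon,\qquad \limsup_{t\to\infty}\ \max_i\|b_i(t)-\pi(W^0)\|\le\varepsilon .$$

**Remarks.** Every sample has nearly the same attention here, at all late times. The sharpness statements below therefore do not depend on how samples or times are weighted.

## 4 Attention Sparsity versus MLP Rank

For admissible $W$, let $\lambda(W)$ list the eigenvalues of $W^\top W$ in decreasing order. They sum to one. The *outcome* of a fitting run is the pair $(p,\lambda)$, where $p$ is the essential limit of $\bar b$ and $\lambda=\lambda(W_\infty)$.

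Fix $M$ and one of the first two cases. Call a pair *attainable* if it lies in the closure of the outcomes over all datasets, networks (1) and fitting runs. Theorems 1–3 show that the attainable pairs are exactly

$$\big\{(\pi(W),\lambda(W)):\ W\text{ admissible},\ \pi(W)\ge0\big\}.\tag{3}$$

We measure both vectors by their Rényi counts:

$$R_\alpha(p)=\|p\|_\alpha^{-\alpha/(\alpha-1)}\quad(1<\alpha<\infty),\qquad R_1(p)=e^{H(p)},\qquad R_\infty(p)=1/\max_lp_l .$$

Here $H$ is Shannon entropy, and $R_\alpha$ is nonincreasing in $\alpha$. The number $R_\alpha(p)$ counts attended tokens, and $R_\infty(\lambda)$ is the stable rank.

Write $p\prec\lambda$ if, for every $k$, the $k$ largest entries of $p$ sum to at most $\lambda_1+\dots+\lambda_k$.

**Theorem 4 (Without the residual connection).** *In the plain case, a pair of probability vectors $(p,\lambda)$, with $\lambda$ decreasing, is attainable if and only if $p\prec\lambda$. In particular, $R_\alpha(\lambda)\le R_\alpha(p)$ for all $1\le\alpha\le\infty$.*

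**Theorem 5 (With the residual connection).** *In the residual case, every attainable pair satisfies the following bounds.*

*(a) The stable rank obeys*

$$R_\infty(\lambda)\ \le\ \frac{1+\sqrt2}{2\max_lp_l}\ \le\ \frac{1+\sqrt2}{2}\,e^{H(p)}.$$

*No smaller constant works for all $M$.*

*(b) For $1<\alpha<\infty$,*

$$R_\alpha(\lambda)\le\big(4R_\alpha(p)\big)^{\max\{1,\ \alpha/(2\alpha-2)\}}.$$

*No smaller exponent works with a constant independent of $M$.*

*(c) If $p$ is one-hot, then $R_1(\lambda)\le2M^{3-2\sqrt2}$. This is attained up to an absolute constant factor.*

**Remarks.** Part (a) supports JoMA's choice of stable rank. For example, if one token keeps at least 90% of the attention on every sample, the limiting stable rank is below $1.35$. An entropy-based rank would not serve the same purpose. Even one-hot attention allows about 17% of the squared norm of $W$ to spread over arbitrarily many directions.

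The inference runs in one direction only. In the plain case, rank one is compatible with every attention pattern. In the residual case, equal columns $v_l$ give rank one together with uniform attention.

## 5 Does the Link Survive Several Queries?

Without the residual connection it does, since the plain case allows any $Q$. With the residual connection, a second query removes the link entirely.

**Theorem 6 (Several queries).** *In the multi-query case, let $W^0$ be any admissible matrix, let $a^0_1,\dots,a^0_Q$ be any probability vectors, and let $\varepsilon>0$. There are $Q(M+1)$ samples and a network with identity activation and a frozen readout, with the following properties. A nonempty open set of initializations gives fitting runs, and every fitting run satisfies*

$$\|W_\infty^\top W_\infty-W^{0\top}W^0\|\le\varepsilon,\qquad\limsup_{t\to\infty}\ \max_i\|b_i(t)-a^0_{q_i}\|\le\varepsilon .$$

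**Remarks.** With one query, raising a token's logit and shrinking $v_l+\xi$ to compensate leaves every predicted label unchanged. The labels cannot fix this freedom, so the optimizer does, according to (2). With two queries, the labels can prescribe the directions of both $v_l+\xi_1$ and $v_l+\xi_2$. These determine $v_l$, much as two views determine a point in stereo vision.

This bears on attention sinks, which receive high attention while carrying small values (Guo et al., 2024). In the plain and residual cases, (2) gives $\|v_l\|\ge p_l/\sqrt2$ for the columns of $W_\infty$, which excludes such sinks. Theorem 6 permits them.

## 6 Discussion

**Early training.** Our results start once the data are fitted. They do not predict when attention drops or rebounds. We also do not prove that each individual $b_i(t)$ converges in general.

**Entropy of the mean.** Our bounds involve the entropy of the mean attention. This can exceed the mean of the per-sample entropies, as happens when different samples attend sharply to different tokens.

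**Trained readouts.** The upper bounds hold for every network (1). The matching constructions use a frozen readout, as in layer-wise training, and may use many classes. A specific fully trained architecture could obey further constraints.

**Practical models.** We do not treat trained embeddings, layer normalization within the block, or adaptive optimizers, and we report no experiments.

## 7 Conclusion

In JoMA's softmax block, fitting the data eventually makes the mean attention a quadratic function of the normalized MLP weights. This law determines all attainable pairs of attention pattern and spectrum. It shows that sparse attention implies low stable rank, with an optimal constant. The implication fails in reverse, and the residual connection breaks it for entropy-based rank and for several queries.

## Appendix A: Proofs

### A.1 Cited tools

"Definable" refers to the real exponential field, which is o-minimal (Wilkie, 1996). The loss $L$ is definable and locally Lipschitz. We use three facts.

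- **(T1)** A definable family of nonempty sets has a definable selection. A definable real function on $(0,u_0)$ is $C^1$ and monotone near $0$. A definable null subset of $\mathbb R$ is finite (van den Dries, 1998).
- **(T2)** If $F$ is definable and locally Lipschitz, the graph of $\partial F$ is definable (Bolte et al., 2007). Along any absolutely continuous curve, at almost every time, $dF=\langle g,d\Theta\rangle$ for all $g\in\partial F$ (Davis et al., 2020).
- **(T3, Schur–Horn)** A real symmetric matrix with diagonal $p$ and spectrum $\lambda$ exists if and only if the vectors have equal sums and $p\prec\lambda$ (Horn, 1954).

Runs exist from every initialization. Local solutions exist because $\partial L$ is upper semicontinuous with nonempty compact convex values. They extend for all time because (T2) gives $\int\|\dot\Theta\|^2dt\le L(0)$.

Constants $C$ may depend on the problem and the run, but not on time. Write $\Theta=(\theta,\omega)$, where $\omega$ consists of $Z$ and any parameters of the $x_i$.

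### A.2 Attention from weights (Theorem 1)

For $c\ne y_i$, define the margin $m_{ic}=o_{iy_i}-o_{ic}$. Put

$$F=-\log(e^L-1),\qquad \kappa_{ic}=\frac{\partial F}{\partial m_{ic}}>0,\qquad s_i=\sum_c\kappa_{ic}m_{ic},\qquad S=\sum_is_i .$$

The condition $L<\log2$ is equivalent to $F>0$.

**Lemma 1 (Soft margin).** *Where $F>0$,*

$$F\le m_{ic}\le C\rho^D,\qquad\sum_{i,c}\kappa_{ic}\le2,\qquad F\le S\le F+n\log Y,$$

*and*

$$\sum_i\Big|\frac{s_i}S-\frac{\ell_i}L\Big|\le2\Big(1-\frac FS\Big).$$

*Proof.* Expand the product

$$e^{-F}=\prod_i\Big(1+\sum_ce^{-m_{ic}}\Big)-1=\sum_\iota e^{-m_\iota}.$$

There are fewer than $Y^n$ terms. Each $m_\iota$ is a sum of margins, and every single margin occurs among them. Hence $F\le m_{ic}$. The bound $m_{ic}\le C\rho^D$ holds because $b_i$ lies in the simplex.

The numbers $P_\iota=e^{F-m_\iota}$ form a probability vector, and $S=\sum_\iota P_\iota m_\iota=F+H(P)$. This bounds $S$.

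Next,

$$\sum_c\kappa_{ic}=\frac{1-e^{-\ell_i}}{1-e^{-L}}\in\Big[\frac{\ell_i}L,\ \frac{2\ell_i}L\Big],$$

by concavity of $1-e^{-u}$ and by $1-e^{-L}\ge L/2$. Thus $\sum\kappa_{ic}\le2$ and $s_i/S\ge(F/S)\,\ell_i/L$. Both $(s_i/S)$ and $(\ell_i/L)$ are probability vectors, so the last claim follows. ∎

**Lemma 2 (Subgradient identities).** *Where $F>0$, every $g\in\partial F$ satisfies the following.*

*(a) $\langle g_A,A\rangle=S$ for each matrix $A$ in $\theta$.*

*(b) In the plain and residual cases, $\langle g_{v_l},v_l+\xi\rangle-\sum_mg_{z_{ml}}=\sum_is_ib_{il}$.*

*(c) With the residual connection, $\sum_lg_{v_l}=\sum_mg_{\xi_m}$.*

*(d) For a query $m$ and a token set $T$, with $b_i(T)=\sum_{l\in T}b_{il}$,*

$$\Big|\sum_{l\in T}g_{z_{ml}}\Big|\le C\rho^D\sum_{i:q_i=m}b_i(T)\big(1-b_i(T)\big).$$

*Proof.* Each claim consists of linear constraints on $g$ whose coefficients are continuous in $\Theta$. Such constraints pass to limits and convex hulls. It therefore suffices to check them where $F$ is differentiable.

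(a) Multiplying $A$ by $e^u$ multiplies every margin by $e^u$. Differentiate at $u=0$.

(b) Write $h_i=\sum_jb_{ij}(v_j+\xi)$. Keep $\xi$ fixed, move $v_l$ so that $v_l+\xi$ is multiplied by $e^u$, and subtract $u$ from every $z_{ml}$. Only the softmax denominator changes. Thus $h_i$, and with it each $m_{ic}$, is divided by $1+(e^{-u}-1)b_{il}$. At $u=0$ the derivative of $m_{ic}$ is $b_{il}m_{ic}$.

(c) Adding one vector to all $v_l$ and subtracting it from all $\xi_m$ leaves every $h_i$ unchanged.

(d) Raising $z_{ml}$ at unit speed for $l\in T$ moves each $b_i$ with $q_i=m$ at $\ell_1$-speed $2b_i(T)(1-b_i(T))$. The margins are $C\rho^D$-Lipschitz in $b_i$, and $\sum\kappa_{ic}\le2$. ∎

Let $\hat\theta=\theta/\rho$. By Lemma 2(a), $g_\theta=(DS/\rho)\hat\theta+g_\perp$ with $g_\perp\perp\theta$. Define

$$\mu=\log\frac F{\rho^D},\qquad \epsilon=1-\frac FS,\qquad\chi_\theta=\frac{\rho g_\perp}{DS},\qquad\chi_\omega=\frac{\rho g_\omega}{DS},$$

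$$\sigma(\Theta,g)=\big(\epsilon+\|\chi_\theta\|^2+\|\chi_\omega\|^2\big)^{1/2}.$$

By (T2), along any absolutely continuous curve in $\{F>0\}$, almost everywhere and for all $g\in\partial F$,

$$d\mu=\frac{DS}F\Big(\epsilon\,\frac{d\rho}\rho+\langle\chi_\theta,d\hat\theta\rangle+\frac{\langle\chi_\omega,d\omega\rangle}\rho\Big).\tag{4}$$

**Lemma 3 (Growth).** *On a fitting run after $t_0$, we have $F>0$. The norm $\rho$ is $C^1$, has positive derivative, and tends to infinity. The quantity $D\|W\|^2-\rho^2$ is constant. With primes denoting $d/d\tau$, almost everywhere and for some $g\in\partial F$,*

$$\Theta'=\frac{\rho^2g}{DS},\qquad\|\hat\theta'\|\le\sigma,\qquad\|\omega'\|\le\rho\sigma,\qquad\mu'\ge\sigma^2.\tag{5}$$

*Consequently $\mu$ increases to a finite limit $\mu_*$, and $\int\sigma^2d\tau<\infty$.*

*Proof.* The run satisfies $\dot\Theta=g/(1+e^F)$ with $g\in\partial F$. By (T2), $F$ is nondecreasing. By Lemma 2(a),

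$$\frac d{dt}\|A\|^2=\frac{2S}{1+e^F}$$

for every matrix $A$ in $\theta$. This rate is positive, continuous, and the same for all $D$ matrices. If $\rho$ were bounded, $F$ would be bounded too. The rate would then be bounded below by a positive constant, a contradiction.

Changing time to $\tau$ gives the formula for $\Theta'$. Hence $\hat\theta'=\chi_\theta$ and $\omega'=\rho\chi_\omega$. Now (4) gives $\mu'=(DS/F)\sigma^2\ge\sigma^2$. Lemma 1 bounds $\mu$ from above. ∎

*Proof of Theorem 1.* Substituting (5) into Lemma 2(b) gives

$$\sum_i\frac{s_i}Sb_{il}=\frac D{\rho^2}\Big(\langle v_l',v_l+\xi\rangle-\sum_mz_{ml}'\Big).$$

By Lemma 1, the left side differs from $\bar b_l$ by at most $2\epsilon\le2\sigma$. On the right, $\theta'=\theta+\rho\hat\theta'$ gives $\|v_l'-v_l\|\le\rho\sigma$, and also $\|Z'\|\le\rho\sigma$. Since $D\|W\|^2/\rho^2=1+O(\rho^{-2})$ and $\pi$ is bounded,

$$\|\bar b-\pi(W)\|\le C(\sigma+e^{-2\tau}).$$

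The right side is square integrable in $\tau$.

For essential convergence, choose $\tau_k\uparrow\infty$ so that the squared error has integral at most $8^{-k}$ beyond $\tau_k$. For each $k$, remove the times beyond $\tau_k$ at which the error exceeds $2^{-k}$. The removed set has measure at most $\sum_k2^{-k}$, and off it the error tends to zero. ∎

### A.3 Directional convergence (Theorem 2)

Now $\omega=Z$. Put $\mu_0=\mu(t_0)$, so that $S\ge F\ge e^{\mu_0}\rho^D$ along the run.

**Lemma 4 (Maximum principle for the logits).** $\|Z\|=O(\log\rho)$.

*Proof.* Fix a query and let $z$ be its logit vector. Lemma 2(d), applied to the set of all tokens, shows that $\sum_lz_l$ is constant. Subtract the mean, so that this sum is zero. Write $z(T)=\sum_{l\in T}z_l$ and define

$$\Lambda=\max_{0<|T|<M}\frac{z(T)}{|T|(M-|T|)}.$$

The inequality $z(T)\le\Lambda|T|(M-|T|)$ holds for all $T$, including the empty and full sets.

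Let $T$ be a maximizer of size $k$, and take $l\in T$ and $j\notin T$. Comparing $T$ with $T\setminus\{l\}$ and with $T\cup\{j\}$ gives

$$z_l\ge\Lambda(M-2k+1),\qquad z_j\le\Lambda(M-2k-1).$$

So every logit in $T$ exceeds every logit outside $T$ by at least $2\Lambda$.

Consider a sample with this query. If $x_i$ vanishes on $T$, then $b_i(T)=0$. Otherwise $1-b_i(T)\le Ce^{-2\Lambda}$. Lemma 2(d) and (5) therefore give $|z(T)'|\le C\rho^2e^{-2\Lambda}$.

Almost everywhere, $\Lambda'$ equals the derivative of a maximizing term. Hence $(e^{2\Lambda})'\le Ce^{2\tau}$, and so $\Lambda\le\tau+C$. Taking $T=\{l\}$ and its complement gives $|z_l|\le(M-1)\Lambda$. ∎

*Proof of Theorem 2.* We show that $\int\sigma\,d\tau<\infty$. If $\mu$ reaches $\mu_*$ in finite time, then $\sigma=0$ almost everywhere afterwards. So assume that $\mu<\mu_*$ throughout.

**Step 1: a comparison curve.** By Lemma 4, the run eventually stays in the definable set

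$$\Omega=\{\rho\ge1,\ F\ge e^{\mu_0}\rho^D,\ \|Z\|\le\sqrt\rho\}.$$

For small $u>0$, put

$$\varphi(u)=\inf\{\sigma(\Theta,g):\ \Theta\in\Omega,\ \mu(\Theta)=\mu_*-u,\ g\in\partial F(\Theta)\}.$$

The set is nonempty because the run crosses every such level. By (T1) and (T2), we can select $(\Theta(u),g(u))$ definably under these constraints, with $\sigma\le\varphi(u)+u$. On some interval $(0,u_1]$, the curve $\Theta(u)$ is $C^1$, and $\rho$ and all coordinates of $\hat\theta$ and $Z$ are monotone.

**Step 2: its weighted length is finite.** Define

$$\beta(u)=\rho^{-3/2}\Big|\frac{d\rho}{du}\Big|+\Big\|\frac{d\hat\theta}{du}\Big\|+\frac1\rho\Big\|\frac{dZ}{du}\Big\|.$$

Each term is integrable on $(0,u_1)$. The first contributes at most $\int_1^\infty\rho^{-3/2}d\rho$. The second involves only bounded monotone coordinates. In the third, each coordinate $\zeta$ of $Z$ satisfies $\rho\ge\max(1,\zeta^2)$, so it contributes at most $\int_{\mathbb R}d\zeta/\max(1,\zeta^2)=4$.

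The definable function $u\beta(u)$ has a limit in $[0,\infty]$ as $u\to0$. Integrability of $\beta$ forces this limit to be zero.

**Step 3: a lower bound on $\varphi$.** On $\Omega$, Lemma 1 gives $S/F\le C$ and $\epsilon\le C/\rho$. Since $\sqrt\epsilon\le\sigma$, it follows that $\epsilon\le C\sigma\rho^{-1/2}$.

Apply (4) to the comparison curve, on which $d\mu/du=-1$. For almost every $u$,

$$1\le C\,(\varphi(u)+u)\,\beta(u).$$

By (T1) this holds for all small $u$. Since $u\beta(u)\to0$, we obtain $1/\varphi(u)\le2C\beta(u)$ for all small $u$.

**Step 4: return to the run.** Let $u(\tau)=\mu_*-\mu(\tau)$. For large $\tau$, (5) gives $-u'\ge\sigma^2\ge\sigma\varphi(u)$. Hence $\sigma\le-2C\beta(u)u'$, and the tail of $\int\sigma\,d\tau$ is at most $2C\int_0^{u_1}\beta<\infty$. On bounded intervals, $\sigma$ is integrable because $\sigma^2$ is.

By (5), $\hat\theta$ has finite length and converges. Since $\|W\|^2/\rho^2\to1/D$, the matrix $W/\|W\|$ converges too. With the residual connection, Lemma 2(c) shows that $\sum_lv_l-\sum_m\xi_m$ is constant. The limit is therefore admissible. ∎

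### A.4 Realization (Theorems 3 and 6)

We prove both theorems together. For Theorem 3, use a single query and put $a^0_1=\pi(W^0)$. Step 3 is the classical fact that a projective map is determined by its values on a projective frame.

**Step 1: reduction to a generic target.** Let $\mathcal N$ be zero in the plain case, and the span of $(\mathbf 1_M,-\mathbf 1_Q)$ otherwise. The Gram matrices $G=W^\top W$ of admissible matrices are exactly the positive semidefinite matrices of trace one that vanish on $\mathcal N$.

Let $P$ be the orthogonal projection onto $\mathcal N^\perp$, and put $K=\operatorname{tr}P$. In Theorem 3 we have $K=M$. There, $\pi$ is linear in $G$, sums to one, and by symmetry is uniform at $P/K$.

Mix the target Gram matrix with a small multiple of $P/K$. In Theorem 6, also mix each $a^0_m$ with a little of the uniform vector. We may thus assume that $W^0$ has $K$ rows and kernel exactly $\mathcal N$, and that all $a^0_{ml}>0$.

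Put $c_{lm}=v_l+\xi_m$ and $a_m=\operatorname{softmax}(z_m)$. Let $B_m$ be the matrix with columns $a_{ml}c_{lm}$. Define $c^0_{lm}$ and $B^0_m$ from the target in the same way.

Any combination of the $c^0_{lm}$, expanded in the columns of $W^0$, has its coefficient vector in $\mathcal N^\perp$. So if the combination vanishes, that coefficient vector is zero. In particular, each $B^0_m$ has rank $M$.

**Step 2: the dataset.** For small $\delta>0$, take the contexts

$$x^0=\mathbf 1/M,\qquad x^j=(1-\delta)x^0+\delta e_j\quad(1\le j\le M),$$

and pair each with every query. The vectors $x^1,\dots,x^M$ form a basis whose average is $x^0$. Uniformly in $Z$, we have $\|b_i-a_{q_i}\|=O(\delta)$.

Let $d_{mj}$ be the unit vector along $B^0_mx^j$. In Theorem 3, first apply an orthogonal map to $W^0$ on the left so that $B^0_1x^0$ has positive entries. For small $\delta$, so does every $d_{1j}$.

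Take as the rows of the readout a finite $\eta$-net of the unit sphere that contains all the $d_{mj}$. Label sample $(m,j)$ by the row $d_{mj}$.

At $W=RW^0$ and $z_m=\log a^0_m$, all margins are positive and proportional to $R$. So the open set $\{L<\log2\}$ is nonempty.

**Step 3: positive margins determine $B_m$.** If sample $(m,j)$ has positive margins, then $\phi(h)\ne0$, and $d_{mj}$ is the net point nearest to its direction. That direction is therefore within $\eta$ of $d_{mj}$. For ReLU and small $\eta$, this makes all entries of $\phi(h)$ positive, so $\phi(h)=h$. Also, $h$ is a positive multiple of $B_mx^j$.

We claim that, for $\eta=\eta(\delta)$ small enough, positive margins on all samples imply

$$\Big\|\frac{B_m}{\|B_m\|}-\frac{B_m^0}{\|B_m^0\|}\Big\|\le\delta\quad\text{for all }m.\tag{6}$$

Otherwise, letting $\eta\to0$ gives a unit matrix $B\neq B^0_m/\|B^0_m\|$ with $Bx^j=t_jB^0_mx^j$ and $t_j\ge0$ for all $j$. Averaging over $j\ge1$ gives

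$$\sum_{j\ge1}(t_j-t_0)B^0_mx^j=0.$$

These vectors are independent, so all $t_j$ equal $t_0$. Then $B=t_0B^0_m$, a contradiction.

By Lemmas 1 and 3, (6) holds on every fitting run after $t_0$.

**Step 4: passing to the limit.** Let $\delta\to0$ along any sequence. For each $\delta$, take any fitting run, its limit $W_\infty$, and any limit point of $(a_m(t))_m$. Pass to a subsequence along which these converge to an admissible $W$ and probability vectors $a_m$. It suffices to prove that $W=W^0$ and $a_m=a^0_m$.

The columns of $B^0_m$ are nonzero, so (6) also controls the direction of each $c_{lm}$. In the limit there are $r_{lm},k_m\ge0$ with

$$c_{lm}=r_{lm}c^0_{lm},\qquad a_{ml}r_{lm}=k_ma^0_{ml}.\tag{7}$$

If $W=W^0$, then all $r_{lm}=1$, and (7) gives $a_m=a^0_m$. It remains to identify $W$.

**Step 5: one query.** Drop the index $m$. By Theorems 1 and 2, on each run $a(t)$ has a limit point within $O(\delta)$ of $\pi(W_\infty)$. Using these limit points in Step 4 leaves $W$ unchanged, and gives (7) with $a=\pi(W)$.

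Some $a_l=\langle v_l,c_l\rangle$ is positive. For that $l$ we have $r_l>0$, so $k>0$. Hence all $a_l$ and $r_l$ are positive.

Admissibility of both matrices gives

$$\langle W,W^0\rangle=\sum_l\langle v^0_l,c_l\rangle=\sum_l\langle v_l,c^0_l\rangle .$$

Evaluate the two sums by (7), and apply Cauchy–Schwarz:

$$\langle W,W^0\rangle=\sum_lr_la^0_l=k\sum_l\frac{(a_l^0)^2}{a_l}\ge k,\qquad\langle W,W^0\rangle=\sum_l\frac{a_l}{r_l}=\frac1k\sum_l\frac{a_l^2}{a^0_l}\ge\frac1k .$$

So $\langle W,W^0\rangle\ge1$. Both matrices have norm one, and therefore $W=W^0$. This proves Theorem 3.

**Step 6: several queries.** For $l\ne j$ and $m\ne m'$, we have

$$c_{lm}-c_{lm'}-c_{jm}+c_{jm'}=0.$$

Substitute (7) and expand in the columns of $W^0$. By Step 1, all coefficients vanish. The coefficient of $v^0_l$ is $r_{lm}-r_{lm'}$, and that of $\xi^0_m$ is $r_{lm}-r_{jm}$. So all $r_{lm}$ equal one number $r\ge0$.

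The matrix $W-rW^0$ thus annihilates every vector $(e_l,e_m)$, and these vectors span $\mathcal N^\perp$. By admissibility it also annihilates $\mathcal N$. Hence $W=rW^0$, and comparing norms gives $r=1$. This proves Theorem 6. ∎

### A.5 Sparsity and rank (Theorems 4 and 5)

By (3), it suffices to study $p=\pi(W)\ge0$ and $G=W^\top W$ for admissible $W$.

*Proof of Theorem 4.* Here $p$ is the diagonal of $G$, and $G$ ranges over all positive semidefinite matrices of trace one. Apply (T3). The inequalities follow because each $R_\alpha$ is Schur-concave. ∎

*Proof of Theorem 5.* Give the column $\xi$ the index $0$, so that $p_l=G_{ll}+G_{l0}$.

**Upper bound in (a).** We have $p_l=\operatorname{tr}(GE)$, where $E$ equals

$$\begin{pmatrix}1&1/2\\1/2&0\end{pmatrix}$$

on the coordinates $(l,0)$ and is zero elsewhere. Its nonzero eigenvalues are $(1\pm\sqrt2)/2$. Since $0\preceq G\preceq\lambda_1I$, we get $p_l\le\frac{1+\sqrt2}2\lambda_1$.

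**Upper bound in (b).** By (T3), the diagonal of $G$ has $\ell_\alpha$-norm at most $\|\lambda\|_\alpha$. For $\alpha\ge2$, we also have $\|Ge_0\|_\alpha\le\|Ge_0\|_2\le\lambda_1$. Thus $\|p\|_\alpha\le2\|\lambda\|_\alpha$, which gives

$$R_\alpha(\lambda)\le2^{\alpha/(\alpha-1)}R_\alpha(p)\le4R_\alpha(p).$$

For $1<\alpha<2$, the case $\alpha=2$ gives

$$\|\lambda\|_\alpha\ge\|\lambda\|_2\ge\tfrac12\|p\|_2=(4R_2(p))^{-1/2}\ge(4R_\alpha(p))^{-1/2}.$$

Raise this to the power $-\alpha/(\alpha-1)$.

**Upper bound in (c).** For one-hot $p$, part (a) gives $1-\lambda_1\le3-2\sqrt2$. There are $M$ other eigenvalues, so $H(\lambda)\le\log2+(1-\lambda_1)\log M$.

**Extremal matrices.** Fix an integer $r\ge1$, and set

$$T=M-r,\qquad\gamma=\sqrt{r+1}-1,\qquad\nu=(r-\gamma)/T.$$

Take $M$ large enough that $T\ge2$ and $\nu<\gamma$. Let $e$ be a unit vector. Let $w_1,\dots,w_T$ be the unit vertices of a centered regular simplex orthogonal to $e$. Define

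$$v_l=e\quad(l\le r),\qquad v_{r+j}=-\nu e+\sqrt{\nu(\gamma-\nu)}\,w_j\quad(j\le T),\qquad\xi=\gamma e .$$

Then $\sum_lv_l=\xi$. The number $\langle v_l,v_l+\xi\rangle$ equals $1+\gamma$ for $l\le r$, and $0$ otherwise. Hence $\|W\|^2=r(1+\gamma)$. After normalization, $W$ is admissible and $p$ is uniform on $r$ tokens.

Since $\sum_jw_j=0$, the vector $e$ is an eigenvector of $WW^\top$. Using $r=\gamma^2+2\gamma$, its normalized eigenvalue is

$$\frac{r+\gamma^2+T\nu^2}{r(1+\gamma)}=\frac2{1+\sqrt{r+1}}+O_r(1/M).$$

The remaining mass is divided equally among $T-1$ eigenvalues.

**Sharpness of (a) and (c).** Take $r=1$. Then $p$ is one-hot, and the stable rank tends to $(1+\sqrt2)/2$ as $M\to\infty$. Moreover,

$$H(\lambda)\ge\big(3-2\sqrt2-O(1/M)\big)\log(M-2),$$

so $R_1(\lambda)\ge cM^{3-2\sqrt2}$ for an absolute constant $c>0$.

**Sharpness of (b).** For fixed $r$ and $\alpha>1$, we have $R_\alpha(p)=r$, while as $M\to\infty$,

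$$R_\alpha(\lambda)\to\Big(\frac{1+\sqrt{r+1}}2\Big)^{\alpha/(\alpha-1)}\ge(r/4)^{\alpha/(2\alpha-2)}.$$

Letting $r\to\infty$ shows that the exponent is at least $\alpha/(2\alpha-2)$. Finally, the matrix $G=P/M$ from Appendix A.4 has $R_\alpha(p)=R_\alpha(\lambda)=M$, so the exponent is also at least $1$. ∎
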